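# How Much Stability Does Corralling Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Corral master of Agarwal, Luo, Neyshabur and Schapire combines $M$ bandit algorithms under a stability condition: when a base algorithm is sampled with probability at least $1/\rho$, its regret grows by at most a factor $\rho^\alpha$, with $\alpha\le1$. We ask how far this condition can be weakened for base algorithms whose square-root regret bound holds with high probability from every starting round.

Against adaptive environments, Corral is optimal for every $\alpha\ge1/2$, and $\sqrt T$ regret is impossible when $\alpha>1$. Against oblivious environments the exponent is irrelevant: a new master attains the optimal regret $\widetilde O(\sqrt{MT})$ for every $\alpha$, using the single importance weight $\rho=O(\log^2T)$. Some stability remains necessary. No bounded range of weights permits $\widetilde O(\sqrt{MT})$ regret, and a range below $2$ gives minimax regret $\widetilde\Theta(T^{3/4})$.

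## 1 Introduction

This paper asks how robust to missing feedback a bandit algorithm must be before it can be combined with others.

Consider a service that has $M$ candidate learning algorithms and can follow only one per request. It must give little traffic to poor candidates, yet a candidate may look poor only because it has had little traffic. In an i.i.d. environment one can pause a candidate and resume it later, so no robustness is needed (Pacchiano et al., 2020; Cutkosky et al., 2020). In an adversarial environment the skipped rounds matter.

The closest work is that of Agarwal et al. (2017). Their master, Corral, sends importance-weighted feedback and assumes that weights up to $\rho$ inflate the base regret by at most $\rho^\alpha$, where $\alpha\le1$. For base regret $\sqrt T$ and $\alpha\in[1/2,1]$, it has regret $\widetilde O(M^\alpha\sqrt T)$. Later adversarial masters (Foster et al., 2020; Luo et al., 2022) also cancel the inflated base regret with a negative term. The Bandit-over-Bandit scheme (Cheung et al., 2019) avoids weights by giving whole blocks of rounds to fresh copies, at the price of $T^{3/4}$ regret.

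The restriction $\alpha\le1$ has a plausible explanation. A master with regret $\sqrt T$ can follow a bad base algorithm on only a $T^{-1/2}$ fraction of the rounds. So $\rho$ should reach $\sqrt T$, where the bound $\rho^\alpha\sqrt T$ is vacuous for $\alpha>1$. We show that this explanation is right for adaptive environments and wrong for oblivious ones.

**Theorem 1 (informal).** *Suppose some base algorithm, started at any round, has regret at most $\phi(\rho)\sqrt n$ over its first $n$ rounds with high probability. Up to logarithmic factors and the trivial cap $T$, the minimax regret is as follows.*

| Stability | Environment | Minimax regret |
|---|---|---|
| $\phi=\rho^\alpha$, $\frac12\le\alpha\le1$ | adaptive | $M^\alpha\sqrt T$ |
| $\phi=\rho^\alpha$, $\alpha\ge1$ | adaptive | $MT^{1-1/(2\alpha)}$ |
| $\phi=\rho^\alpha$, any $\alpha\ge\frac12$ | oblivious | $\sqrt{MT}$ |
| only for $\rho\le\bar\rho<2$; $M=2$ | oblivious | $T^{3/4}$ |
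| only for $\rho\le k$; $M=k+1$ | oblivious | at least $T^{1/2+4^{-k-1}}$ |

The third row is the main construction. It improves on Corral polynomially in $M$ for $\alpha>1/2$, and polynomially in $T$ for $\alpha>1$. Our master, Tether, never starves a copy of a base algorithm. It either samples the copy with probability $\Theta(1/\log^2T)$ or discards it.

Several ingredients have precedents.

- Randomly scheduled fresh copies are used by Wei and Luo (2021) in non-stationary stochastic problems.
- Eviction rules that respect age, analyzed by hypothetically inserting the best expert, come from memory-bounded learning with full information (Peng and Zhang, 2023; Peng and Rubinstein, 2023). The latter paper also uses an adversary that punishes recent plays.
- Adding a bonus to the master's update follows Foster et al. (2020) and Luo et al. (2022).
- For switching regret, Zhang (2026) lets the gains of auxiliary learners pay for the stability term of a main learner. Marinov and Zimmert (2021) and Qian and Wei (2026) study the role of adaptivity in that problem.
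- Our $T^{3/4}$ lower bound uses the random walk and the information argument of Dekel et al. (2014).

The new difficulty is that every retained copy must be played often, however bad it is, while every discarded copy loses what it has learned.

## 2 Formal Setup

In round $t=1,\dots,T$ the learner sees a context $x_t$, chooses $\theta_t\in\Theta$, and observes only its loss $f_t(\theta_t)\in[0,1]$. We suppress the context in the notation. The environment is *adaptive* if $(x_t,f_t)$ may depend on earlier decisions, and *oblivious* if the whole sequence is fixed in advance. There are base algorithms $\mathcal B_1,\dots,\mathcal B_M$ with decision spaces $\Theta_i\subseteq\Theta$, where $2\le M\le T$ and $T\ge3$. The regret against $\Theta_i$ is
$$\sup_{\theta\in\Theta_i}\mathbb E\sum_{t=1}^T\big(f_t(\theta_t)-f_t(\theta)\big).$$

A *copy* of $\mathcal B_i$ started in round $s$ is a fresh instance that runs in the induced environment of Agarwal et al. In each round $t\ge s$ it is told a probability $p_t>0$, chosen as a function of the past, and proposes a decision $\theta^i_t$. With probability $p_t$ it is *sampled*: its proposal is played and it receives $f_t(\theta^i_t)/p_t$. Otherwise an arbitrary decision is played and it receives $0$. Let $\rho_t=\max_{s\le r\le t}1/p_r$.

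**Definition 2.** $\mathcal B_i$ is *$\phi$-stable* in an environment if, for every $\theta\in\Theta_i$, starting round $s$, earlier history and sampling rule, with probability at least $1-T^{-4}$,
$$\sum_{r=s}^t\big(f_r(\theta^i_r)-f_r(\theta)\big)\le\phi(\rho_t)\sqrt{t-s+1}\qquad\text{for all }t\ge s.$$

This condition allows any growth in $\rho$. In two other respects it is stronger than that of Agarwal et al.: it covers restarts, and it holds with high probability.

A master must have small regret against $\Theta_i$ whenever $\mathcal B_i$ is $\phi$-stable. It does not know $i$, and nothing is assumed about the other base algorithms. The *minimax regret* is the best such guarantee for the worst collection of base algorithms. Our upper bounds use black-box masters. Our lower bounds hold for all learners, including those that know the base algorithms or ignore their proposals.

## 3 Hardness and Algorithm

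### 3.1 Three Obstacles

The proofs for this subsection are in Appendix A. First, Corral cannot be improved against adaptive environments.

**Theorem 3.** *Fix $\alpha\ge1/2$ and let $\phi(\rho)=\rho^\alpha$. Against adaptive environments, the minimax regret is $\widetilde\Theta(\min\{T,M^\alpha\sqrt T\})$ if $\alpha\le1$, and $\widetilde\Theta(\min\{T,MT^{1-1/(2\alpha)}\})$ if $\alpha\ge1$.*

Second, obliviousness does not remove the barrier at $\alpha=1$ unless the guarantee covers restarts.

**Proposition 4.** *Fix $\alpha\ge1$, let $\phi(\rho)=\rho^\alpha$ and $M=2$, and require Definition 2 only for $s=1$. Then the minimax regret against oblivious environments is $\Omega(T^{1-1/(2\alpha)})$.*

Third, even with obliviousness and restarts, stability on a bounded range is not enough.

**Theorem 5.** *Let $\phi(\rho)=1$ for $\rho\le\bar\rho$ and $\phi(\rho)=\infty$ otherwise. Put $k=\lfloor\bar\rho\rfloor\ge1$ and $M=k+1$. Against oblivious environments, the minimax regret is*

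1. *$\widetilde\Omega\big(T^{\frac12+\frac{3}{2(4^{k+1}-1)}}\big)$ for every fixed $\bar\rho$;*
2. *at least $\sqrt T\,2^{\Omega(\sqrt{\log T})}$ for $\bar\rho=\lfloor\frac14\log_2\log_2T\rfloor$;*
3. *$\widetilde\Theta(T^{3/4})$ for every fixed $\bar\rho<2$.*

### 3.2 The Tether Algorithm

Tether takes a coefficient $C\ge1$ as input and sets
$$L=\lceil2\log_2T\rceil+3,\quad\rho=672L(L+1),\quad A=C+8\rho\sqrt{\ln T},\quad H=A\sqrt{\tfrac{LT}{M\ln M}},$$
$$G=14H,\quad\Gamma=\tfrac H{16L},\quad\beta=\tfrac\Gamma{2L},\quad\lambda=\tfrac{72A^2}\beta,\quad\eta=\tfrac\Gamma{2MG^2}.$$

Every live copy $c$ is sampled with probability exactly $1/\rho$. Its feedback $\hat\ell_t(c)\in[0,\rho]$ is therefore an unbiased estimate of its loss. We extend $\hat\ell_t$ linearly to mixtures of copies.

The *stake* on a sequence $y_1,y_2,\ldots\in[-\rho,\rho]$ is defined by $z_1=0$ and $z_{a+1}=\mathrm{clip}_{[0,1]}\big(z_a+y_a/(\rho\sqrt a)\big)$.

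**Teams.** Given distributions $P,Q$ on $[M]$, a *team* owns lanes $0,\dots,L$ and evolves as follows.

- Its *head* is a copy of a base algorithm drawn from $P$. The head occupies lane $0$.
- At the start of each round, draw $U$ uniformly from $(0,1)$ and $j\sim Q$. If $\lambda/U\ge2A$, launch a copy of $\mathcal B_j$, called a *probe*, with *budget* $h=\min\{H,\lambda/U\}$. Live probes occupy lanes $1,2,\ldots$ from youngest to oldest.
- A probe's *advantage* $Y$ is the sum of $\hat\ell_t(\text{head})-\hat\ell_t(\text{probe})$ over its life so far. Its *score* $w$ is the larger of $h$ and the running maximum of $Y$.
- At the end of its $a$-th round, a probe is removed if any of the following holds:
  - (R1) $w<2A\sqrt a$;
  - (R2) $Y<-w$;
  - (R3) a younger probe that was live in this round has score at least $w/2$.
- The team's *total score* $S$ is the sum of the scores of all its probes, including removed ones.
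- The team's *mixture* gives each live probe weight $z/L$, where $z$ is the stake on the increments of its advantage. The head gets the remaining weight.

**Algorithm (Tether).** Start with uniform $P$ and repeat the following epoch.

1. Set $Q_j=P_j/2+1/(2M)$ and start two independent teams. Let $I$ be the base index of head 2.
2. In each round draw at most one of the $2(L+1)$ lanes, each with probability $1/\rho$.
   - If an occupied lane is drawn, sample its copy.
   - If an empty lane is drawn, play the proposal of that team's head.
   - If no lane is drawn, play from mixture 2 with probability $z$ and from mixture 1 otherwise. Here $z$ is the stake on $\hat\ell_t(\text{mixture 1})-\hat\ell_t(\text{mixture 2})$.

   In the last two cases every copy receives $0$.
3. Let $X$ be the sum of $\hat\ell_t(\text{head 1})-\hat\ell_t(\text{head 2})$ over the epoch so far. Once a round ends with $S_2\ge H$, team 2 drops its probes and launches no more. Once a round ends with $X\le-G$, team 2 is *dismissed*. Its lanes become empty and head 1 stands in for its head and its mixture, so $X$ stays frozen.
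4. End the epoch after the first round in which $S_1\ge H$, or after round $T$. Let $\bar X=\mathrm{clip}_{[0,G]}(X)$. Let $N_j$ count the probes of team 1 with base index $j$ that were live in the last round. Update $P_j\propto P_je^{-\eta g_j}$, where
$$g_j=\frac{\mathbf 1\{I=j\}}{P_j}(G-\bar X)-v_j,\qquad v_j=\frac{\beta N_j}{Q_j}.$$

Team 1 alone decides when the epoch ends, so head 2 gives an unbiased evaluation of $\mathcal B_I$. If a stable base algorithm is far better than head 1, its probes tend to end the epoch. The bonus $v_j$ then compensates for clipping $X$.

By symmetry, with probability at least $1/2$ team 2 reaches total score $H$ no later than team 1. The master then beats the better head by order $H/L$, apart from the budgets it has spent. This gain pays both for playing bad copies and for the variance of the update.

## 4 Main Results

The guarantee needs stability at only one value of $\rho$, and it allows an arbitrary benchmark sequence. The proof is in Appendix B.

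**Theorem 6.** *Fix an oblivious environment. Suppose there are $i\in[M]$ and $u_1,\dots,u_T\ge0$ with the following property. For each $s$, a copy of $\mathcal B_i$ started in round $s$ and sampled with constant probability $1/\rho$ satisfies, with probability at least $1-\delta$,*
$$\sum_{r=s}^t\big(f_r(\theta^i_r)-u_r\big)\le C\sqrt{t-s+1}\qquad\text{for all }t\ge s.\tag{1}$$
*Then Tether, which knows neither $i$ nor $u$, satisfies*
$$\mathbb E\sum_{t=1}^T\big(f_t(\theta_t)-u_t\big)=O\Big((C+\log^{5/2}T)\sqrt{MT\log M\log^3T}+\delta T^3\Big).$$

**Corollary 7.** *For every fixed $\alpha\ge0$ and $\phi(\rho)=\rho^\alpha$, the minimax regret against oblivious environments is $\widetilde\Theta(\sqrt{MT})$. For $\phi(\rho)=e^{o(\sqrt\rho)}$ it is at most $T^{o(1)}\sqrt{MT}$.*

*Proof.* Take $u_t=f_t(\theta)$ and $C=\max\{1,\phi(\rho)\}$. For the lower bound, let $\mathcal B_j$ always play arm $j$, with $\Theta_j=\{j\}$, and apply the $\Omega(\sqrt{MT})$ bound for $M$-armed bandits (Auer et al., 2002). ∎

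The freedom in $u$ also handles other rates.

**Corollary 8.** *If (1) holds with right side $C(t-s+1)^\nu$, where $\nu\in[1/2,1]$ and $\delta\le T^{-3}$, then a retuned Tether has regret $\widetilde O(CM^{1-\nu}T^\nu)$.*

*Proof.* With $n_0=T/M$ we have $n^\nu\le n_0^{\nu-1/2}\sqrt n+n_0^{\nu-1}n$. Apply Theorem 6 with coefficient $Cn_0^{\nu-1/2}$ and benchmark $u_t+Cn_0^{\nu-1}$. ∎

## 5 An Application

Any part of the base regret that can be absorbed into $u$ is paid once, rather than multiplied by a power of $M$. This helps even for standard algorithms.

Consider $M$ groups of $K$ arms, and a comparator that stays in one unknown group but switches arms at most $S$ times, where $1\le S\le T$. Corral with one tracking algorithm per group gives $\widetilde O(\sqrt{KMST})$, as does EXP3.S on all the arms. Tether turns the product into a sum (Appendix C).

**Corollary 9.** *Against oblivious losses, Tether with one tracking algorithm per group has regret $\widetilde O(\sqrt{K(M+S)T})$ against every such comparator.*

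## 6 Conclusion and Open Problems

For restartable base algorithms, the stability exponent determines the price of corralling against adaptive environments. Against oblivious ones it affects only logarithmic factors.

Two questions remain open. The smallest range of weights that permits $\widetilde O(\sqrt{MT})$ regret for all $M$ lies between $\Omega(\log\log T)$ and $O(\log^2T)$, and we have not closed this gap. We also do not know whether a bound in expectation can replace (1).

## Appendix A. Proofs for Section 3.1

Throughout, $T$ is sufficiently large, and notation is local to each proof.

### A.1 Proof of Theorem 3

**Upper bound.** Agarwal et al. (2017, Section 4) prove the following. Suppose a base algorithm has expected regret at most $\mathbb E[\rho_T^\alpha]R$ in every induced environment. For $\alpha<1$, Corral with learning rate $\eta$ has regret
$$\widetilde O\big(M/\eta+T\eta+R^{1/(1-\alpha)}\eta^{\alpha/(1-\alpha)}\big).$$
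For $\alpha=1$, a suitable learning rate gives $\widetilde O(\sqrt{MT}+MR)$.

For $\alpha<1$, take $R=\sqrt T+1$ and $\eta=M^{1-\alpha}/\sqrt T$. For $\alpha\ge1$, we have $\min\{T,\rho^\alpha\sqrt T\}\le\rho T^{1-1/(2\alpha)}$, so the second bound applies with $R=T^{1-1/(2\alpha)}+1$.

**Construction.** Fix $\rho_0\in[1,T^{1/(2\alpha)}]$ and put
$$c=5\ln T,\qquad W=\lceil c\rho_0\rceil,\qquad\Delta=\frac{\rho_0^\alpha}{4\sqrt{cT}}.$$
The decisions are $1,\dots,M$ and $8T$ *hidden* decisions. Algorithm $\mathcal B_j$ always proposes $j$, and $\Theta_j$ consists of $j$ and the hidden decisions.

In the null environment, decision $1$ has loss $1/2$ and all others have loss $1/2+\Delta$. Thus $\mathcal B_1$ is stable. Environment $(j,z)$, for $j\ge2$ and hidden $z$, differs in one respect: $z$ has loss $1/2-\Delta$ whenever $j$ was not played in the preceding $W$ rounds.

**Stability of $\mathcal B_j$ in $(j,z)$.** From a given round, the probability of remaining unsampled until $\sum p_r\ge c$ is at most $e^{-c}$. So with probability at least $1-T^{-4}$, for all $t$, every unsampled stretch in $[s,t]$ is shorter than $c\rho_t$. Let $n=t-s+1$.

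If $\rho_t\le\rho_0$, regret accrues only up to the first sample. It is at most $2\Delta\min\{n,2c\rho_t\}\le\sqrt{\rho_tn}\le\rho_t^\alpha\sqrt n$. If $\rho_t>\rho_0$, it is at most $2\Delta n\le\rho_t^\alpha\sqrt n$.

**Regret.** Suppose a learner guarantees regret $B$. In the null environment, some $j\ge2$ is played at most $B/(\Delta(M-1))$ times in expectation. Also, some hidden $z$ is ever played with probability at most $1/8$.

Couple this run with the run in $(j,z)$ until $z$ is played. If $z$ is never played and $j$ is played $N_j$ times, the regret to $z$ is at least $\Delta T-2\Delta WN_j$. In every case it is at least $-\Delta T$. Hence
$$B\ge\tfrac34\Delta T-\frac{2WB}{M-1},\qquad\text{so}\qquad B=\widetilde\Omega\big(\rho_0^\alpha\sqrt T\min\{1,M/\rho_0\}\big).$$
Choose $\rho_0=\min\{M,T^{1/(2\alpha)}\}$ if $\alpha\le1$, and $\rho_0=T^{1/(2\alpha)}$ otherwise. ∎

### A.2 Proof of Proposition 4

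Let $\rho_0=T^{1/(2\alpha)}$, $T_0=\lfloor T/4\rfloor$ and $m=\lfloor T_0/(2\rho_0)\rfloor$. Draw a key $\kappa$ uniformly from $(0,1)^m$. There are three kinds of decisions.

- Decision $0$ has loss $1/2$.
- A query $q\in[m]$ has loss $1-\kappa_q/T$ up to round $T_0$, and loss $1$ afterwards.
- A guess in $(0,1)^m$ has loss $1$.

This is the null environment. In the alternative, the correct guess has loss $0$ after round $T_0$.

Algorithm $\mathcal B_1$ plays $0$, with $\Theta_1=\{0\}$. Algorithm $\mathcal B_2$, whose decision space consists of the queries and guesses, reads the key and then guesses it. It is stable from $s=1$ in the alternative. Indeed, if $\rho_{T_0}\le\rho_0$, a Chernoff bound shows that it reads the whole key except with probability $e^{-\Omega(\sqrt T)}$, and its regret is then at most $1$. If $\rho_t>\rho_0$, the required bound is trivial.

Let $p$ be the probability that a learner reads the whole key, which is the same in both environments. Otherwise it almost surely never guesses correctly. If $p>1/2$, its null regret is $\Omega(m)$. If $p\le1/2$, its regret in the alternative is at least $(1-p)T/4-pT/8\ge T/16$. ∎

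### A.3 Proof of Theorem 5

**Chains of keys.** Put $\epsilon=1/\bar\rho-1/(k+1)>0$. Divide time into blocks of $b=\lceil3\epsilon^{-2}\ln T\rceil$ rounds, and let $m=\lfloor b/(k+1)\rfloor+1$. For each index $j\in[M]$, block $i$ and age $a\in[T+1]$, draw an independent uniform key $\kappa(j,i,a)\in(0,1)^m$.

An *action* is a tuple $(j,a,\kappa,q)$ with $0\le a\le T$ and $q\in[m]$. It is *valid* in block $i$ if $a=0$ or $\kappa=\kappa(j,i,a)$. Its loss is $F/(5\sqrt b)$, where $F=2$ for invalid actions, and for valid ones
$$F=\frac{\lceil Tg_i(j,a)\rceil+\kappa_q(j,i+1,a+1)}T.$$
The numbers $g_i(j,a)\in[0,1]$ are specified below. A valid action has $g<F<g+2/T$, and its loss reveals one coordinate of the next key in the chain.

The context is $x_t=t$. A decision assigns an action to each context, and every $\Theta_j$ contains all decisions. The best decision is thus optimal in every round, and regret is pathwise nonnegative. The environments are random but oblivious, so a bound on average yields a fixed hard environment.

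Algorithm $\mathcal B_j$ starts at age $0$. In each block it presents its current key and asks for each coordinate of the next key until it is sampled. If it obtains all $m$ coordinates, its age increases by one. Otherwise it returns to age $0$. By Azuma's inequality, with probability at least $1-T^{-4}$ it obtains the key in every full block completed while $\rho_t\le\bar\rho$. It then has age at least $a$ after $(a+1)b$ rounds.

Call a key *known* to a learner if the learner has read all its coordinates. Modify the game by treating every presentation of an unknown key as invalid. In the modified game an unread coordinate is independent of the history, so it is guessed with probability zero. The two games therefore agree almost surely, and we analyze the modified one. It has two properties.

- (K1) At most $k$ keys of any one block are known, because $(k+1)m>b$.
- (K2) If $\kappa(j,i,a)$ is known and $a\ge2$, then $\kappa(j,i-1,a-1)$ is known.

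**Parts 1 and 2.** For $0\le d\le k+1$, set
$$e_d=\frac{4^{k+1}-4^d}3,\qquad x=\big\lfloor(T/b)^{1/e_0}\big\rfloor,\qquad n_d=x^{e_d}.$$
In both parts $x\ge2e_0$ for large $T$, which gives $T/2\le bn_0\le T$ and $n_d\ge4n_{d+1}$. Partition the first $n_0$ blocks into *level-$d$ intervals* of $n_d$ blocks. These partitions are nested.

The null environment has $g\equiv1$. For $d\le k$ and a level-$d$ interval $J$, environment $(d,J)$ lowers $g_i(d+1,a)$ by $\Delta_d=n_{d+1}^{-1/2}$ when $a\ge2n_{d+1}$ and $i$ lies in $J$ after its first $2n_{d+1}$ blocks. In this environment $\mathcal B_{d+1}$ is stable, since its regret over $n$ rounds, measured in $F$, is at most
$$\Delta_d\min\{n,3n_{d+1}b\}+2\le5\sqrt{bn}.$$

Run any learner in the null environment. Say that it *finds* $(d,J)$ if it plays a valid action whose $g$ would be lowered there. In that case, by (K2), it knows keys of index $d+1$ in $2n_{d+1}$ consecutive blocks of $J$. These blocks contain a level-$(d+1)$ interval.

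If the learner found every pair, we could descend through nested intervals to a single block in which keys of all $k+1$ indices are known. This contradicts (K1). So the probabilities of missing the pairs sum to at least $1$, and some $(d,J)$ is missed with probability at least $n_d/((k+1)n_0)$.

On that event the run in $(d,J)$ coincides with the null run, and its regret in $F$ is at least $\Delta_dbn_d/2-2$. Since $4e_d-e_{d+1}=3e_0+1$, we have $n_d^2/(n_0\sqrt{n_{d+1}})=\sqrt{xn_0}$. The expected regret is therefore at least
$$\frac{\sqrt{xbn_0}}{10(k+1)}-1\ge\frac{\sqrt{xT}}{15(k+1)}-1.$$
For fixed $\bar\rho$ we have $x=\widetilde\Theta(T^{1/e_0})$, which proves part 1. In part 2, $b=O(k^4\log T)$ and $e_0=O(\sqrt{\log T})$, so $x=2^{\Omega(\sqrt{\log T})}$.

**Part 3.** For the upper bound, run EXP3 over periods of $\lceil\sqrt T\rceil$ rounds, giving each period to a fresh copy with $p_t=1$. The restarts and EXP3 each cost $O(T^{3/4})$.

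For the lower bound, $k=1$. Let $N$ be the number of blocks and put
$$d=\lfloor\log_2N\rfloor+1,\quad\sigma^2=\frac1{96d\ln T},\quad a_0=\big\lceil8\sqrt{dN}/\sigma\big\rceil,\quad\Delta=a_0^{-1/2}.$$
Following Dekel et al. (2014), let $\pi(i)$ be $i$ with its lowest nonzero bit cleared. Set $W_0=0$ and $W_i=W_{\pi(i)}+\xi_i$, with independent $\xi_i\sim\mathcal N(0,\sigma^2)$. Each $W_i$ is a sum of at most $d$ terms, so $\max_i|W_i|\le1/4$ with probability at least $1-1/T$. Each integer lies in at most $d$ of the intervals $(\pi(i),i]$.

Environment $j^*\in\{1,2\}$ has $g_i(j,0)=1$ and, for $a\ge1$,
$$g_i(j,a)=\mathrm{clip}_{[0,1]}\big(\tfrac12+W_i-\Delta\mathbf 1\{j=j^*,\,a\ge a_0\}\big).$$
The null environment omits the $\Delta$ term. Algorithm $\mathcal B_{j^*}$ is stable in environment $j^*$, since its regret in $F$ is at most
$$\min\{n,2b\}+\Delta\min\{n,2a_0b\}+2\le5\sqrt{bn}.$$

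A learner knows at most one key per block. Let $o_i$ indicate that the known key of block $i$ has index $j^*$ and age at least $a_0$, with $o_0=0$. By (K2), every change of $o$ from $0$ to $1$ ends a separate stretch of blocks with ages $1,\dots,a_0$. Thus $o$ changes at most $2N/a_0$ times, and $o_i\ne o_{\pi(i)}$ for at most $2dN/a_0$ indices.

Fix the keys and the learner's random seed. Put $Z_i=W_i-\Delta o_i$ in environment $j^*$, and $Z_i=W_i$ in the null. The run is the same function of $Z$ in both, and $o_i$ is determined by $Z_1,\dots,Z_{i-1}$. The conditional laws of $Z_i$ are Gaussians of variance $\sigma^2$ whose means differ by $\Delta(o_{\pi(i)}-o_i)$. By the chain rule,
$$\mathrm{KL}\le\frac{\Delta^2}{2\sigma^2}\cdot\frac{2dN}{a_0}\le\frac1{64}.$$

Choose $j^*$ so that, in the null, at most $T/2$ rounds have $o=1$ in expectation. By Pinsker's inequality, this expectation is at most $0.6T$ in environment $j^*$. When $\max_i|W_i|\le1/4$, every other round costs at least $\Delta-2/T$ in $F$. The regret is therefore $\Omega(\Delta T/\sqrt b)=\widetilde\Omega(T^{3/4})$. ∎

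## Appendix B. Proof of Theorem 6

We may assume $A\le\sqrt T$ and $H\ge1152AL^2$, since otherwise the claimed bound is $\Omega(T)$ and any play satisfies it. Then $\lambda\le2A\le H$ and $L\rho\le H$, and all scores lie in $[1,T^2]$.

### B.1 Stakes and teams

The first lemma is the usual analysis of online gradient descent (Zinkevich, 2003).

**Lemma 10.** *A stake satisfies $\sum_{a\le n}z_ay_a\ge\max_{0\le m\le n}\sum_{a\le m}y_a-2\rho\sqrt n$.*

*Proof.* For $z\in[0,1]$,
$$(z-z_a)y_a\le\frac{\rho\sqrt a}2\big((z-z_a)^2-(z-z_{a+1})^2\big)+\frac\rho{2\sqrt a}.$$
Use $z=1$ for $a\le m$ and $z=0$ afterwards. The first term sums to at most $\rho\sqrt n/2$ on each of the two ranges. The second sums to at most $\rho\sqrt n$. ∎

**Lemma 11.**

- *(a) A team has at most $L-1$ live probes.*
- *(b) At the end of each round of a probe's life, $w\ge A\sqrt a$ and $Y\ge-2w$.*
- *(c) Throughout an epoch, $S_1,S_2\le3H$.*
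- *(d) A probe's lanes, scores and removal under (R1)–(R3) do not depend on older probes.*

*Proof.* (a) By (R3), each survivor's score is more than twice that of the next younger survivor. So there are at most $2\log_2T+1$ survivors, and at most one new launch.

(b) For $a=1$, use $h\ge2A\ge\rho$. For $a\ge2$, the probe passed (R1) and (R2) in the previous round, and $Y$ changes by at most $\rho$.

(c) One round adds at most $H+L\rho\le2H$ to a total that was below $H$.

(d) A probe's lane and rule (R3) involve only younger probes. Induct from the youngest. ∎

In the next two subsections we fix an epoch, condition on the past, and renumber its rounds from $1$. Draw in advance the lane choices, launch variables and seeds of all possible copies, for all remaining rounds. This defines each team's *free run*, which continues to the horizon and ignores steps 3 and 4.

Let $\tau_k$ be the first round in which team $k$'s free run has total score at least $H$, or $\infty$ if there is none. The length $\tau$ of the epoch is $\tau_1$, truncated at the horizon. Because the environment is oblivious, neither free run is affected by the other team or by what the master plays.

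### B.2 The master against head 1

Let $\Lambda$ be the sum over the epoch of $\hat\ell_t$ applied to the master's distribution over copies, before the lane is drawn. Let $\Lambda_k$ be the corresponding sum for head $k$, so that $X=\Lambda_1-\Lambda_2$. By unbiasedness, $\mathbb E\Lambda$ and $\mathbb E\Lambda_1$ are the true expected losses of the master and of head 1.

**Lemma 12.** $\ \mathbb E[\Lambda-\Lambda_1]\le\mathbb E\big[-\bar X-3\Gamma+8\Gamma\mathbf 1\{\tau_1=\infty\}+2\lambda\tau+2\rho\sqrt\tau\big]$.

*Proof.* By Lemmas 10 and 11(b) and $A\ge8\rho$, a probe's stake earns at least $w-h-2\rho\sqrt a\ge\frac34w-h$. Let $B$ be the sum of all budgets in the epoch. Then mixture $k$ has estimated loss at most $\Lambda_k-3S_k/(4L)+B/L$.

Let $k^*=2$ if $X>0$, and $k^*=1$ otherwise. By Lemma 10, the combination of the two mixtures has estimated loss at most
$$\Lambda_1-X_+-\frac{3S_{k^*}}{4L}+\frac BL+2\rho\sqrt\tau.$$
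This combination is used with probability $1-2\gamma$, where $\gamma=(L+1)/\rho\le1/6$.

The lanes of team $k$ contribute $\gamma\Lambda_k-\frac1\rho\sum_{\text{probes}}Y$ to $\Lambda$. By Lemma 11(b,c), this is at most $\gamma\Lambda_k+6H/\rho$. Adding the contributions gives
$$\Lambda-\Lambda_1\le-(1-2\gamma)X_+-\gamma X+\frac{12H}\rho-\frac{S_{k^*}}{2L}+\frac BL+2\rho\sqrt\tau.$$
Since $X\ge-G-\rho\ge-2G$, the first three terms sum to at most $-\bar X+3\gamma G=-\bar X+\Gamma$.

If $\tau_2\le\tau_1<\infty$, then $S_{k^*}\ge H$, because $k^*=2$ implies that team 2 was not dismissed. The free runs are exchangeable, so $\Pr(\tau_2\le\tau_1)\ge1/2$. Hence
$$\frac{\mathbb ES_{k^*}}{2L}\ge4\Gamma-8\Gamma\Pr(\tau_1=\infty).$$
Finally, a team's expected budget per round is at most $\lambda(1+\ln\frac H{2A})\le\lambda L$. Therefore $\mathbb EB\le2\lambda L\,\mathbb E\tau$. ∎

### B.3 Head 1 against the benchmark

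Let $D(t)$ be the true loss of head 1 minus the sum of $u$, both over the first $t$ rounds. Then $D(0)=0$ and $D(t)-D(t-1)\le1$.

For $s\ge0$, *ghost $s$* is a hypothetical probe of $\mathcal B_i$ launched in round $s+1$ of team 1's free run. It replaces any launch in that round, and all later launches are kept. By Lemma 11(d), it does not affect the later probes.

The ghost's lane is one plus the number of live later probes. So its advantage $Y_s(t)$ after round $t$ does not depend on its budget, and is defined up to the horizon if we ignore its removal. A budget *succeeds* for ghost $s$ if, with that budget, its score reaches $H$ in some round of its life. Success is monotone in the budget, and budget $H$ always succeeds.

Let $q(s)$ be the probability, over the variable $U$ of round $s+1$ alone, of a launch whose budget succeeds. Then
$$q(s)\ge\lambda/h\quad\text{whenever }h\ge2A\text{ and }\min\{h,H\}\text{ succeeds.}\tag{2}$$

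Let $X_j(t)$ be the value that $X$ would have after round $t$ if $I=j$ and there were no dismissal. Let $\bar X_j$ be the value that $\bar X$ would have if $I=j$. Define $\mathcal G$ as the event that, for all $0\le s<t$,
$$Y_s(t)\ge D(t)-D(s)-A\sqrt{t-s},\qquad X_i(t)\ge D(t)-A\sqrt t.\tag{3}$$

Each of these copies has its lane determined before the round's draw. Its sampling indicators are therefore i.i.d. with mean $1/\rho$ and independent of its seed, so (1) applies to it. By Azuma's inequality, an estimated advantage over $n$ rounds falls more than $8\rho\sqrt{n\ln T}$ below the true one with probability at most $T^{-32}$. Hence
$$\Pr(\mathcal G^c)\le2T(\delta+T^{-31}).$$

The next lemma is the core of the proof. It shows that a large rise of $D$ creates many opportunities for a successful launch, whatever the shape of the path.

**Lemma 13.** *On $\mathcal G$, $\ D(\tau)-\min_{0\le t\le\tau}D(t)\le G+\beta\sum_{s<\tau}q(s)$.*

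*Proof.* Let $\underline D(s)=\min_{s\le t\le\tau}D(t)$, so that the left side is $\underline D(\tau)-\underline D(0)$. We sweep $s$ from $0$ to $\tau$ and account for the increments of $\underline D$.

If $D(s)>\underline D(s)$, then $\underline D(s+1)=\underline D(s)$, and we advance to $s+1$. Otherwise $D(t)\ge D(s)$ for all $t\in[s,\tau]$. In that case put
$$R(t)=\max_{s\le r\le t}D(r)-D(s).$$
Let $n$ be the largest integer in $[1,\tau-s]$ with $R(s+n)\le6A\sqrt n$. It exists because $n=1$ qualifies. Put $h=12A\sqrt n$, and give budget $\min\{h,H\}$ to the ghosts $s'\in[s,s+n)$.

*Case 1: all these ghosts succeed.* By (2),
$$\underline D(s+n)-\underline D(s)\le6A\sqrt n=\beta\,\frac{n\lambda}h\le\beta\sum_{s'=s}^{s+n-1}q(s').$$
Advance to $s+n$.

*Case 2: some ghost $s'$ fails.* Let $r$ be the earlier of $\tau$ and its removal round, and let $w$ be its score after round $r$. Then $h\le w<H$.

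We claim that $w\ge2A\sqrt{r-s'}$. If $r-s\le4n$, this follows from $w\ge h$. Otherwise the maximality of $n$ gives $R(r)>6A\sqrt{r-s}$, and this maximum is attained at some $r'\in(s+n,r]$. By (3),
$$w\ge Y_{s'}(r')\ge R(r)-6A\sqrt n-A\sqrt{r-s}\ge2A\sqrt{r-s},$$
which proves the claim. Using (3) again,
$$w\ge Y_{s'}(r)\ge D(r)-D(s)-6A\sqrt n-A\sqrt{r-s'}\ge D(r)-D(s)-w\ge-w.$$
Thus $\underline D(r)-\underline D(s)\le D(r)-D(s)\le2w$, and neither (R1) nor (R2) applies to the ghost in round $r$.

If $r=\tau$, the increment is at most $2H$ and the sweep ends. Otherwise the ghost was removed by (R3). So a real probe launched in a round of $(s,r]$ has score at least $w/2$ after round $r$. Charge the increment to four times that score, and advance to $r$.

The swept intervals are disjoint, so each $q(s')$ and each real probe is charged at most once. The total is at most $\beta\sum_{s<\tau}q(s)+4S_1+2H$. By Lemma 11(c), $4S_1+2H\le G$. ∎

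**Lemma 14.** $\ \mathbb ED(\tau)\le\mathbb E\big[\bar X_i+v_i+A\sqrt\tau\big]+2T^2(\delta+T^{-31})$.

*Proof.* Let $V=\beta\sum_{s<\tau}q(s)$. We first show that $\mathbb EV\le\mathbb Ev_i$.

Among the launch variables, the event $\{s<\tau\}$ depends only on those before round $s+1$. The set of successful budgets for ghost $s$ depends only on those after round $s+1$. So the launch variables of round $s+1$ are independent of this event and this set jointly. It follows that $Q_i\,\mathbb E\sum_{s<\tau}q(s)$ is the expected number of probes of $\mathcal B_i$ that team 1 launches during the epoch and that reach score $H$ in its free run.

The epoch ends no later than the round in which such a probe reaches score $H$. The probe is therefore live in round $\tau$ and is counted by $N_i$. This gives $\mathbb EV\le\mathbb Ev_i$.

Next we show that $D(\tau)\le\bar X_i+V+A\sqrt\tau$ on $\mathcal G$. Consider the epoch as it would run with $I=i$.

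- If team 2 is not dismissed, (3) gives $D(\tau)\le X_i(\tau)+A\sqrt\tau$, and Lemma 13 gives $D(\tau)\le G+V$. The claim follows because $\bar X_i\ge\min\{X_i(\tau),G\}$.
- If it is dismissed after round $t$, then $D(t)\le-G+A\sqrt t$. Lemma 13 gives $D(\tau)\le D(t)+G+V\le V+A\sqrt\tau$.

Outside $\mathcal G$, use $D(\tau)\le T$. ∎

### B.4 Summing over epochs

We have $\sum_jN_j\le L$, $Q_j\ge P_j/2$ and $Q_j\ge1/(2M)$. Therefore $\langle P,v\rangle\le\Gamma$ and $v_j\le M\Gamma$, and in particular $\eta g_j\ge-1$. The standard bound for exponential weights, summed over epochs $e$, is
$$\sum_e\big(\langle P,g\rangle-g_i\big)\le\frac{\ln M}\eta+\eta\sum_e\sum_jP_jg_j^2.$$

Within an epoch, $I$ is independent of $(\bar X_j)_j$. Conditionally on the past,
$$\mathbb Eg_i=G-\mathbb E[\bar X_i+v_i],\qquad\langle P,g\rangle\ge G-\bar X-\Gamma,$$
$$\mathbb E\sum_jP_jg_j^2\le MG^2+M\Gamma^2\le\frac\Gamma\eta.$$
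Whether an epoch takes place is determined by its past, so these bounds can be summed:
$$\mathbb E\sum_e\big(\bar X_i+v_i-\bar X-2\Gamma\big)\le\frac{\ln M}\eta.\tag{4}$$

The quantity to be bounded is $\mathbb E\sum_e\big(\Lambda-\Lambda_1+D(\tau)\big)$. Apply Lemmas 12 and 14, then (4), and then
$$(A+2\rho)\sqrt\tau\le2A\sqrt\tau\le\Gamma+\frac{A^2\tau}\Gamma.$$
The per-epoch terms $-3\Gamma+2\Gamma+\Gamma$ cancel. There are at most $T$ epochs, their lengths sum to $T$, and only the last can have $\tau_1=\infty$. The total is at most
$$\frac{\ln M}\eta+\frac{A^2T}\Gamma+2\lambda T+8\Gamma+2\delta T^3+1=O\Big(MHL\ln M+\frac{A^2L^2T}H+\delta T^3\Big).$$
Substituting $H$ gives $O\big(AL^{3/2}\sqrt{MT\ln M}+\delta T^3\big)$. ∎

## Appendix C. Omitted Details for Section 5

We use EXP3-SIX (Neu, 2015). This is fixed-share exponential weights with learning rate $\zeta$, sharing rate $1/T$, and estimates $\tilde\ell_a=\ell_a\mathbf 1\{a\text{ played}\}/(p_a+\zeta/2)$.

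The incurred loss equals $\langle p,\tilde\ell\rangle+\frac\zeta2\sum_a\tilde\ell_a$, and $p_a\tilde\ell_a^2\le\tilde\ell_a$. Against a sequence $(a_t)$ with $S'$ switches, the fixed-share bound therefore limits the total loss to
$$\sum_t\tilde\ell_{t,a_t}+\zeta\sum_{t,a}\tilde\ell_{t,a}+O\Big(\frac{(S'+1)\ln(KT)}\zeta\Big).$$
Lemma 1 of Neu (2015) states that $\sum_{t,a}c_{t,a}(\tilde\ell_{t,a}-\ell_{t,a})\le\ln(1/\delta')$ with probability at least $1-\delta'$, for predictable $c_{t,a}\in[0,\zeta]$. Apply it to both sums. With probability at least $1-T^{-6}$, the regret over $n$ rounds is $\widetilde O((S'+1)/\zeta+\zeta Kn)$.

Let $\zeta_0=\sqrt{S/(KT)}$. The base algorithm for a group divides its feedback by $\rho$ and restarts EXP3-SIX in phases of length $2^j$, with $\zeta=\max\{\zeta_0,(K2^j)^{-1/2}\}$. Given the sampling indicators, it faces a fixed loss sequence in $[0,1]$.

Sum the bound above over phases, multiply by $\rho$, and use Azuma's inequality to return to the true losses. A union bound over end rounds gives (1) for the comparator's group, with $\delta\le T^{-3}$, $C=\widetilde O(\sqrt K)$ and
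$$u_t=f_t(a_t)+\widetilde O\big(\zeta_0K+\zeta_0^{-1}\mathbf 1\{a_t\ne a_{t-1}\}\big).$$
The added terms sum to $\widetilde O(\sqrt{KST})$, and Theorem 6 contributes $\widetilde O(\sqrt{KMT})$. ∎
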